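# Memory of Labeled Seeds in Size-Biased Random Walk Networks and a Forgetting Threshold for Preferential Attachment Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the initial graph of a growing network can be detected after arbitrarily many steps. In the size-biased random walk multigraph of Bloem-Reddy and Orbanz, each step adds a vertex with probability $\alpha\in(0,1)$, and otherwise joins the two ends of a random walk. For seeds with equally many edges and observed vertex labels, we prove a dichotomy. If the walk is finite with positive probability, all seeds remain distinguishable, and the law of the limiting degrees determines every edge of the seed. If the walk is infinite, the model is a preferential attachment graph, and it forgets everything except the degrees, with or without labels. The wiring of a seed with $n$ edges is then erased within $n^{(3-\alpha)/(1-\alpha)+o(1)}$ steps, and this exponent is sharp for labeled graphs. For affine preferential attachment with edges between existing vertices, and seeds with equally many vertices and edges, the wiring is forgotten exactly when the degree exponent is at most 3. Without labels, finite walks separate some seeds with identical degrees almost perfectly; whether they separate all non-isomorphic seeds remains open.

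## 1 Introduction

A sequential network model describes how a graph grows from an initial graph, its *seed*. We ask what can still be learned about the seed once the network is large. The question arises in forecasting, where the observed network is the seed of its future. It also arises in the reconstruction of network histories, where each early stage is the seed of the later ones.

For trees grown by uniform or affine preferential attachment (PA), the answer is known. Any two non-isomorphic seeds on at least three vertices produce laws that stay apart in total variation forever [6, 7, 9, 10]. Bloem-Reddy and Orbanz [4, Section 6] asked whether the seed also has a lasting influence in their random walk models, and suggested that it does. Each step of their size-biased model selects a vertex $V$ with probability proportional to its degree, and then does one of two things:

- With probability $\alpha$, it attaches a new vertex to $V$.
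- Otherwise, it joins $V$ to the end of a random walk started at $V$.

If the walk has infinite length, this is the PA model of Aiello, Chung and Lu [1]. Degrees grow at the same rate for every walk length. We show that finite and infinite walks nonetheless give opposite answers to the seed question.

*Background.* The reason can be described heuristically. A growing tree never inserts an edge between two seed vertices, so the seed stays intact and only has to be located. Once edges are inserted between existing vertices, they accumulate on top of the seed. Under PA, two old vertices with degrees of order $T^\beta$ are joined about $T^{2\beta-1}$ times in $T$ steps. If $\beta>1/2$, one edge more or less disappears in the fluctuations of that count.

The wiring of the seed can then survive only through its effect on later steps. Under PA it has no such effect. A finite walk does see the wiring, but the resulting dynamics is not exactly solvable, and the moment identities used for trees are unavailable. We read off the wiring from rare events instead. Two adjacent vertices can go without new edges more easily than two distant ones, because a single walk may hit both. The exact cost of such a quiet period is visible in the lower tail of the limiting degrees.

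*Article overview.* Section 2 defines the model. Section 3 states the results, all for $\alpha\in(0,1)$ and connected seeds with equally many edges:

- If the walk is finite with positive probability, any two distinct labeled seeds remain distinguishable (Theorem 3.2). This follows from exact small-ball exponents for the limiting degrees (Theorem 3.1).
- For the same walks, some seeds with identical degrees remain almost perfectly distinguishable without labels (Theorem 3.3).
- If the walk is infinite, two seeds become indistinguishable exactly when they have the same degrees, with or without labels (Theorem 3.4). For labeled graphs, the exponent of the time this takes is determined in Theorem 3.5.
- In affine PA with edges between existing vertices, and for seeds that also have equally many vertices, forgetting has a sharp threshold at degree exponent 3 (Theorem 3.6).

The labeled question is thus settled for the size-biased multigraph model. The unlabeled question is settled for infinite walks, but only in part for finite ones. Section 4 lists what remains open, and Appendix A contains the proofs.

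## 2 Random walk models with a seed: Definition

Graphs are undirected multigraphs, and loops are allowed. We write $m_{uv}$ for the number of edges between $u$ and $v$. The adjacency matrix has entries $A_{uv}=m_{uv}$ for $u\ne v$ and $A_{uu}=2m_{uu}$. The diagonal degree matrix is $D$, and $\mathrm{vol}(H)$ is the sum of the degrees in a vertex set $H$. Simple random walk has transition matrix $D^{-1}A$.

A **seed** is a connected graph $S$ on $U=\{1,\dots,r\}$ with $t_0\ge1$ edges. The walk length has a law $P=(p_k)$ on $\{1,2,\dots\}\cup\{\infty\}$. By convention, a walk of infinite length ends at an independent degree-biased vertex.

> **Algorithm 1** (Size-biased random walk model [4]). Set $G_{t_0}=S$. Given $G_t$, which has $t$ edges:
>
> 1. Select a vertex $V$ with probability $\deg_t(V)/2t$.
> 2. With probability $\alpha$, attach a new vertex to $V$.
> 3. Otherwise, draw $K\sim P$, run a simple random walk of length $K$ from $V$, and join its last vertex to $V$.

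Throughout,
$$
0<\alpha<1,\qquad \bar\alpha:=1-\alpha,\qquad \beta:=1-\alpha/2 .
$$
The main example in [4] is a shifted Poisson length with parameter $\lambda$. The case $p_\infty=1$ is the model of [1], denoted $\mathbf{ACL}(\alpha)$.

New vertices are labeled in order of arrival, and edges carry no labels. For seeds $S,S'$ with equally many edges, let $\mathcal D_T(S,S')$ be the total variation distance between the two laws of $G_T$. Let $\mathcal D^\circ_T(S,S')$ be the same distance after the vertex labels are removed. Both are non-increasing in $T$, by the Markov property. Their limits satisfy
$$
\mathcal D^\circ(S,S')\le \mathcal D(S,S').
$$

## 3 Influence of the seed

### 3.1 Limiting degrees and quiet sets

For every vertex $w$, the limit
$$
\xi_w:=\lim_{T\to\infty}T^{-\beta}\deg_T(w)
$$
exists and is positive almost surely (Lemma 1; convergence for the single-edge seed is shown in [4]). It is small if $w$ receives almost no edges for a long time.

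For a proper subset $H$ of the vertices of a connected graph $G$, let $A_H$ and $D_H$ be the submatrices indexed by $H$, and define
$$
\theta_G(H):=\beta\,\mathrm{vol}(H)-\frac{\bar\alpha}{2}\sum_{k<\infty}p_k\,\mathbf 1^{\!\top}D_H\,(D_H^{-1}A_H)^k\,\mathbf 1 .
\tag{1}
$$
If the neighbors of $H$ have large degrees, step $t$ adds an edge at $H$ with probability close to $\theta_G(H)/t$. The first term in (1) counts endpoints that fall in $H$. The second corrects for walks that never leave $H$, which contribute two endpoints but only one edge.

**Theorem 3.1** (Small limiting degrees). *Let $P$ be arbitrary, let $u\ne v$ be vertices of a seed $S$, and put $R=4t_0+1$. Let $y\in\{0,1\}$, and assume $r\ge3$ if $y=1$. Set $x_u=R$, $x_v=y$, and $x_w=0$ for all other $w\in U$. Define*
$$
E_{N,\eta}:=\bigl\{N^{-\eta}\le N^{\beta x_w}\xi_w\le N^{\eta}\ \text{ for all }w\in U\bigr\}.
$$
*Then*
$$
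\lim_{\eta\downarrow0}\ \limsup_{N\to\infty}\ \Bigl|\frac{\log\mathbb P(E_{N,\eta})}{\log N}+I\Bigr|=0,
\qquad I:=y\,\theta_S(\{u,v\})+(R-y)\,\theta_S(\{u\}),
$$
*where the first term of $I$ is absent if $y=0$.*

The exponent $I$ is the cost of keeping $\{u,v\}$ quiet until time $N^y$, and then $u$ quiet until time $N^R$. The difficulty is to exclude cheaper strategies. The process could, for instance, first build a structure near $v$ that reflects walks back into $\{u,v\}$. A monotonicity property of random walks (Lemma 3) shows that this never lowers the cost.

### 3.2 Finite walks

If all walks have length one and $S$ has no loops, then (1) gives
$$
\theta_S(\{u,v\})=\beta\,(\deg u+\deg v)-\bar\alpha\, m_{uv}.
$$
More generally, $\theta_S(\{u,v\})$ is strictly decreasing in $m_{uv}$ for fixed degrees and loops, as soon as $p_\infty<1$. Theorem 3.1 can therefore be inverted.

**Theorem 3.2** (Finite walks remember every labeled seed). *Let $p_\infty<1$. Among seeds with a given number of edges, the law of $(\xi_1,\xi_2,\dots)$ determines the seed. In particular, $\mathcal D(S,S')>0$ for any two distinct seeds with equally many edges.*

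No moment condition on $P$ is needed. The effect also survives the removal of labels, and it can be large.

**Theorem 3.3** (Unlabeled graphs). *Let $p_\infty<1$. For every $\varepsilon>0$ there are seeds $S,S'$ with identical degrees and $\mathcal D^\circ(S,S')\ge1-\varepsilon$.*

The test in the proof uses only the largest degrees of $G_T$. Seeds with identical degrees cannot be separated in this way under PA, where they generate the same degree process.

### 3.3 Infinite walks

**Theorem 3.4** (Infinite walks forget the wiring). *Let $p_\infty=1$, and let $S,S'$ have equally many edges.*

1. *$\mathcal D(S,S')=0$ if and only if the seeds have the same vertex set and each vertex has the same degree in both.*
2. *$\mathcal D^\circ(S,S')=0$ if and only if the seeds have the same multiset of degrees.*

For example, $K_{3,3}$ and the triangular prism cannot be told apart in the limit of $\mathbf{ACL}(\alpha)$ for any $\alpha<1$. At $\alpha=1$ they are perfectly distinguishable, since no new cycles are created.

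**Corollary 3.4.1.** *Let the walk length be shifted Poisson with parameter $\lambda$, and let $S\ne S'$ be seeds in which each vertex has the same degree. Then $\mathcal D(S,S')>0$ for every $\lambda$, and $\mathcal D(S,S')\to0$ as $\lambda\to\infty$.*

This follows from Theorems 3.2 and 3.4, because $\mathcal D\le\mathcal D_T$ and, for fixed $T$, the law of $G_T$ converges to that of $\mathbf{ACL}(\alpha)$ [4, Proposition 3.5].

The next result says how long forgetting takes.

**Theorem 3.5** (Memory horizon). *Let $p_\infty=1$, $\nu:=(3-\alpha)/(1-\alpha)$ and $\varepsilon>0$. Let $S_n,S_n'$ be seeds with $n$ edges in which each vertex has the same degree, and let $n\to\infty$.*

1. *If $T\ge n^{\nu+\varepsilon}$, then $\mathcal D_T(S_n,S_n')\to0$.*
2. *Suppose the degrees are uniformly bounded, and the multiplicities differ on at least $cn$ pairs of distinct vertices, for some $c>0$. If $n\le T\le n^{\nu-\varepsilon}$, then $\mathcal D_T(S_n,S_n')\to1$.*

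Part 1 holds for arbitrary seeds, so it applies to the model's own past. Given the degrees at a time $n\le T^{1/\nu-\varepsilon}$, the graph $G_T$ carries asymptotically no information on how the first $n$ edges were placed. This limits every method of history reconstruction for $\mathbf{ACL}(\alpha)$, even if the arrival order of the vertices is known.

### 3.4 A threshold for preferential attachment

Forgetting is not specific to the ACL model. Fix $\delta>-1$, and give each vertex the weight $\deg+\delta$. A **draw** selects a vertex with probability proportional to its weight, and raises that weight by one at once. Each step of the model $\mathbf{PA}(\alpha,\delta)$ begins with a draw. With probability $\alpha$, a new vertex is attached to the drawn vertex. Otherwise a second draw is made, and the two drawn vertices are joined.

For $\delta=0$, this differs from $\mathbf{ACL}(\alpha)$ only by the update between the two draws. Models of this type go back to Cooper and Frieze [8]. The growth exponent of the degrees and the corresponding degree exponent are
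$$
\beta_\delta:=\frac{2-\alpha}{2+\alpha\delta},\qquad \tau:=1+\frac1{\beta_\delta}.
$$
Thus $\tau\le3$ if and only if $\delta\le2(1-\alpha)/\alpha$.

**Theorem 3.6** (Forgetting threshold). *Consider $\mathbf{PA}(\alpha,\delta)$, and seeds $S,S'$ with equally many vertices and equally many edges.*

1. *If $\tau\le3$, then*
$$
\mathcal D(S,S')=\bigl\|\mathrm{Dirichlet}\bigl((\deg_S w+\delta)_{w\in U}\bigr)-\mathrm{Dirichlet}\bigl((\deg_{S'}w+\delta)_{w\in U}\bigr)\bigr\|_{\rm TV}.
$$
*Moreover, $\mathcal D^\circ(S,S')=0$ if and only if the seeds have the same multiset of degrees.*
2. *If $\tau>3$, then $\mathcal D^\circ(S,S')>0$ whenever $S$ and $S'$ are not isomorphic.*

### 3.5 Related work

Bubeck, Mossel and Rácz [7] introduced the seed problem, and separated PA trees whose seeds have different degrees by the upper tail of the maximum degree. Curien, Duquesne, Kortchemski and Manolescu [9] separated all tree seeds using degree-weighted embedding counts. Uniform attachment was treated in [6], and affine attachment by Marchand and Manolescu [10]. Our proof of Theorem 3.6(2) adapts the method of [9, 10] to multigraphs, including the choice of a minimal pattern. Rácz and Sridhar [13] relate seed influence to the detection of correlation between two growing graphs.

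Pólya urn representations of PA are standard [2, 7], and the factorial moments in Lemma 1 follow Móri [11]. On a fixed vertex set, a PA multigraph conditioned on its degrees is a configuration model [12, 14]. That fact is the closest precursor of Theorem 3.4.

Root finding in graphs with cycles [3, 5] and the recoverability of arrival orders [15] concern the identity of early vertices. Our results concern the edges between them.

## 4 Discussion and open questions

There are two ways in which the wiring of a seed can persist in the models studied here:

- It is never overwritten. This happens in PA with $\tau>3$.
- It influences where later edges are placed. This happens for finite walks, and the degrees alone retain a trace of it.

In PA with edges between existing vertices and $\tau\le3$, neither applies, and the wiring is lost. The distinction in [4] between mechanisms that use the structure of the graph and those that use only its degrees thus has a consequence that is visible at arbitrarily late times.

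We leave two questions open.

*1)* For $p_\infty<1$, is $\mathcal D^\circ(S,S')>0$ for all non-isomorphic seeds with equally many edges? Theorem 3.1 does not decide this. Without labels, a seed vertex with a small limiting degree is hidden among the vertices that arrive late.

*2)* What happens if the starting vertex is chosen uniformly, or if the graph is kept simple? Both variants are defined in [4]. Our proofs use the invariance of the degree-biased distribution under the walk, and cover neither.

## Appendix A: Proofs

Non-integer times are rounded. The letters $c,C$ denote positive constants, which may depend on the model parameters, and on the seeds where these are fixed. A step **touches** a set if the inserted edge has an endpoint in it.

Let $Q(x,y)$ be the probability that a walk of length $K\sim P$ from $x$ ends at $y$. It is reversible: $\deg(x)Q(x,y)=\deg(y)Q(y,x)$. Put
$$
\kappa_t:=\prod_{s=t_0}^{t-1}(1+\beta/s)\asymp(t/t_0)^\beta .
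$$
Applying Cauchy–Schwarz to an optimal coupling of random variables $X,X'$ gives
$$
\|\mathcal L(X)-\mathcal L(X')\|_{\rm TV}\ \ge\ \frac{(\mathbb EX-\mathbb EX')^2}{2\,\mathbb EX^2+2\,\mathbb EX'^2}.
\tag{2}
$$

### A.1 Auxiliary results

**Lemma 1.** *Let $H$ be a nonempty set of vertices of $G_s$, and let $x_t$ be its volume in $G_t$ for $t\ge s$. Then $x_t/\kappa_t$ is a martingale, and $t^{-\beta}x_t$ converges almost surely and in every $L^p$ to a positive limit $\xi$. For every integer $p\ge1$,*
$$
\mathbb E[x_t^p\mid G_s]\le C_p\,x_s^p\,(t/s)^{\beta p},
\qquad\text{and}\qquad
\mathbb E[\xi^{-p}\mid G_s]\le s^{\beta p}\quad\text{if }x_s>2p .
$$
*If $s=t_0$, then $\mathrm{Var}(x_t/\kappa_t)\le Cx_{t_0}$, with $C$ independent of the seed.*

*Proof.* The increment $\Delta=x_{t+1}-x_t$ lies in $\{0,1,2\}$. By reversibility, the end of the walk is degree-biased, so the conditional mean of $\Delta$ is $(1+\bar\alpha)x_t/2t=\beta x_t/t$. This gives the martingale. Since $\Delta^2\le2\Delta$, its variance for $s=t_0$ is at most $2\beta x_{t_0}\sum_t(t\kappa_t)^{-1}\le Cx_{t_0}$.

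For convex $f$,
$$
\mathbb E[f(x_{t+1})\mid G_t]\le f(x_t)+\frac{\beta x_t}{2t}\bigl(f(x_t+2)-f(x_t)\bigr).
$$
For $f(x)=x(x+2)\cdots(x+2p-2)$, the right side equals $(1+p\beta/t)f(x_t)$. For $f(x)=[(x-2)(x-4)\cdots(x-2p)]^{-1}$ on $x>2p$, it equals $(1-p\beta/t)f(x_t)$. Iteration and Fatou's lemma give the two moment bounds.

Finally, $x_t\to\infty$ almost surely because $\sum_t 1/t=\infty$. The second moment bound, applied once $x_t>2$, shows that $\xi>0$. ∎

Let $\zeta$ be the first time at which a simple random walk is outside $H$, and define
$$
f_k(G,H):=\sum_{x\in H}\deg(x)\,\mathbb P_x(\zeta\le k),\qquad f_\infty(G,H):=\mathrm{vol}(H).
$$
Then (1) can be written as
$$
2\theta_G(H)=\mathrm{vol}(H)+\bar\alpha\sum_{k\le\infty}p_k\,f_k(G,H).
\tag{3}
$$
In particular $\theta_G(H)\le\mathrm{vol}(H)$, and $\theta_G(H)$ depends only on the edges with an endpoint in $H$.

**Lemma 2.** *Let $G$ be connected with $t$ edges, and let $h$ be the probability that the next step touches a proper subset $H$. Then*
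$$
\mathrm{vol}(H)/2\le th\le\theta_G(H).
$$
*If every neighbor of $H$ outside $H$ has degree greater than $M$, then $th\ge\theta_G(H)-\mathrm{vol}(H)^2/M$.*

*Proof.* A step touches $H$ if it starts in $H$, or if its walk starts outside and ends in $H$. By reversibility,
$$
2th=\mathrm{vol}(H)+\bar\alpha\sum_{x\in H}\deg(x)\,Q(x,H^c).
$$
A walk that ends outside $H$ has left $H$, which with (3) gives the first claim.

Now suppose the walk first leaves $H$ at $w$. By reversibility, the probability that it is in $H$ after any given number of further steps is at most $\mathrm{vol}(H)/\deg(w)$. The same bound holds for an infinite walk, since $2t\ge\deg(w)$. This gives the second claim. ∎

**Lemma 3** (Detours do not lower the cost). *Let $F$ be a proper subset of the vertex set $U$ of a seed $S$, and let $v\in F$. Let $G\supseteq S$ be connected, and suppose that no edge of $G$ outside $S$ has an endpoint in $F\setminus\{v\}$. If $H\cap U=F$, then*
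$$
\theta_G(H)\ \ge\ \theta_S(F)+\tfrac12\bigl(\mathrm{vol}_G(H)-\mathrm{vol}_S(F)\bigr).
$$

*Proof.* By (3), it suffices to show that $f_k(G,H)\ge f_k(S,F)$ for every $k$. This is clear for $k=\infty$, so let $k$ be finite.

Let $e_x$ be the number of edges from $x\in H$ to $H^c$. Reversing paths gives, for $z\in H$ and $j\ge0$,
$$
\sum_{x\in H}e_x\,\mathbb P_x(X_j=z,\ \zeta>j)=\deg(z)\,\mathbb P_z(\zeta=j+1).
\tag{4}
$$
Summing over $z$ and over $j<k$ yields
$$
f_k(G,H)=\sum_{x\in H}e_x\,\mathbb E_x\min(\zeta,k).
\tag{5}
$$
The same identities hold for $(S,F)$.

Call the edges of $S$ old and all others new, and split $e_x=e_x^{\rm old}+e_x^{\rm new}$ accordingly. A walk that leaves $v$ along a new edge stays in $H\setminus F$ until it returns to $v$ or leaves $H$. Let $b$ be the sum, over the new half-edges at $v$, of the probability that it leaves $H$ first.

Erase all detours along new edges that return to $v$ without leaving $H$. A walk in $G$ started in $F$ then becomes a walk in $S$ that is killed with probability $b/(\deg_S(v)+b)$ at each visit to $v$. Let $\tilde\zeta$ be the number of steps until this walk leaves $F$ or is killed, where a killing counts as one step. Erasing only shortens the walk, so $\zeta\ge\tilde\zeta$. Reversing paths also shows that
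$$
\sum_x e_x^{\rm new}\,\mathbb P_x(\text{the walk reaches $v$ before leaving }H)=b .
$$
Hence (5) gives
$$
f_k(G,H)\ \ge\ \sum_{x\in F}e_x^{\rm old}\,\mathbb E_x\min(\tilde\zeta,k)+b\,\mathbb E_v\min(\tilde\zeta,k).
\tag{6}
$$

To bound the right side, start a walk in $S$ from each $x\in F$ with weight $e_x^{\rm old}$, and run it until it leaves $F$. At each visit to $v$, place an independent geometric number of marks with mean $b/\deg_S(v)$, and cut the walk at the marks. The first piece is a killed walk from $x$, and each later piece is a killed walk from $v$.

By (4) for $(S,F)$, summed over $j$, the weighted expected number of visits to $v$ is $\deg_S(v)$. The weighted expected number of later pieces is therefore $b$. So the right side of (6) is the weighted expectation of $\sum_{\rm pieces}\min(\text{length},k)$. The lengths of the pieces add up to at least the length of the uncut walk, and $\min(\cdot,k)$ is subadditive. By (5) for $(S,F)$, the right side of (6) is at least $f_k(S,F)$. ∎

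### A.2 Proof of Theorems 3.1 and 3.2

Write $\theta_1=\theta_S(\{u\})$ and, if $y=1$, $\theta_2=\theta_S(\{u,v\})$. Both are at most $2t_0$. Fix a small $\eta>0$, and choose integers $p,L,M$ and a number $\epsilon$ with
$$
p>(I+1)/\eta,\qquad L=4t_0+2,\qquad M>\max(2p,\,L^2/\eta),\qquad \epsilon=4\eta .
$$
Call a vertex **light** if its degree is at most $M$, and **heavy** otherwise. Implied constants may depend on $\eta$, except in terms written $O(\eta)$.

*Lower bound.* Let $\mathcal B$ be the event that the following happen in order.

1. The first steps attach $M$ leaves to each $w\in U$ with $x_w=0$.
2. If $y=1$, no step touches $\{u,v\}$ until time $N$. Between times $N$ and $2N$, exactly $M$ steps touch $\{u,v\}$, and each attaches a leaf to $v$.
3. No step touches $u$ until time $N^R$. Between times $N^R$ and $2N^R$, exactly $M$ steps touch $u$, and each attaches a leaf to $u$.

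Stage 1 has a positive probability that does not depend on $N$. As long as a set $F\subset U$ is untouched, $\theta_{G_t}(F)=\theta_S(F)$. By Lemma 2, the quiet periods in stages 2 and 3 have conditional probabilities at least $cN^{-\theta_2}$ and $cN^{-(R-y)\theta_1}$. The prescribed behavior in a window $[n,2n]$ has conditional probability at least
$$
\binom nM\Bigl(\frac{\alpha}{4n}\Bigr)^M\Bigl(1-\frac Cn\Bigr)^n\ge c .
$$
Hence $\mathbb P(\mathcal B)\ge cN^{-I}$.

On $\mathcal B$, each $w\in U$ has degree in $(M,M+2t_0]$ at a deterministic time of order $N^{x_w}$. By Lemma 1 and Markov's inequality, the probability that this happens and $N^{\beta x_w}\xi_w\notin[N^{-\eta},N^\eta]$ is $O(N^{-p\eta})$. Since $p\eta>I+1$, we obtain $\mathbb P(E_{N,\eta})\ge cN^{-I}$ for large $N$.

*Upper bound.* Let $\mathcal A$ be the event that every $w\in U$ is heavy at time $N^{x_w+\epsilon}$, and every $w$ with $x_w>0$ is light at time $N^{x_w-\epsilon}$. Since $\beta\epsilon\ge2\eta$, the two moment bounds of Lemma 1 give
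$$
\mathbb P(E_{N,\eta}\setminus\mathcal A)=O(N^{-p\eta}).
$$
It remains to bound $\mathbb P(\mathcal A)$. We use two time windows:

- In $J_1=[N^\epsilon,N^{1-\epsilon}]$, used only if $y=1$, put $F=\{u,v\}$.
- In $J_2=[N^{y+\epsilon},N^{R-\epsilon}]$, put $F=\{u\}$.

For $t$ in a window, let $H_t$ be the set of vertices of $G_t$ that can be reached from $F$ by a path of at most $L$ edges, all of whose vertices are light. Let $h_t$ be the conditional probability that step $t$ touches $H_t$.

The total number of steps that touch $H_t$ is bounded by a constant. Indeed, a vertex has at most $M$ neighbors during the whole time it is light. By induction on the path length, at most $2(1+M+\dots+M^L)$ vertices ever belong to some $H_t$. Each of them is touched at most $M$ times while light. Call the resulting bound $B$.

On $\mathcal A$, we have $H_t\cap U=F$ in both windows. If $\mathrm{vol}(H_t)\ge L$, Lemma 2 gives $th_t\ge2t_0+1$. Otherwise, no vertex of $H_t$ needs a path of $L$ edges, so all outside neighbors of $H_t$ are heavy. Lemma 2 then gives $th_t\ge\theta_{G_t}(H_t)-\eta$. Together with Lemma 3, this shows in either case that on $\mathcal A$:

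- In $J_1$, we have $th_t\ge\theta_2-\eta$ as long as $u$ has not been touched.
- In $J_2$, we have $th_t\ge\theta_1-\eta$, and $th_t\ge\theta_1+\frac12-\eta$ if $u$ has been touched.

If $y=0$, or if $u$ is untouched at the end of $J_1$, it follows that
$$
\sum_t h_t\ge(I-O(\eta))\log N .
\tag{7}
$$
In the remaining case, $J_2$ alone contributes at least $\bigl((R-1)(\theta_1+\frac12)-O(\eta)\bigr)\log N$. Since $(R-1)/2=2t_0\ge\theta_2$, the bound (7) holds again.

The product
$$
\prod_t\frac{\eta^{\mathbb 1\{\text{step }t\text{ touches }H_t\}}}{1-(1-\eta)h_t},
$$
taken over the windows, has mean one. It is at least $\eta^B\exp\bigl((1-\eta)\sum_th_t\bigr)$. By (7), $\mathbb P(\mathcal A)\le\eta^{-B}N^{-I+O(\eta)}$. This proves Theorem 3.1. ∎

*Proof of Theorem 3.2.* Suppose two seeds with $t_0$ edges give the same law of $(\xi_w)$. By Lemma 1, every seed vertex satisfies
$$
\mathbb E\,\xi_w=\deg_S(w)\,\frac{\Gamma(t_0)}{\Gamma(t_0+\beta)}.
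\tag{8}
$$
The degrees of a seed sum to $2t_0$, so the two seeds have the same vertex set and the same degrees. If $r=1$, they are equal.

If $r\ge2$, Theorem 3.1 with $y=0$ determines
$$
\theta_S(\{u\})=\beta\deg(u)-\frac{\bar\alpha}2\deg(u)\sum_{k<\infty}p_k\bigl(2m_{uu}/\deg(u)\bigr)^k .
$$
This is strictly decreasing in $m_{uu}$ because $p_\infty<1$, so the loops agree. If $r=2$, the seeds are then equal.

If $r\ge3$, the case $y=1$ determines $\theta_S(\{u,v\})$. Given degrees and loops, each term $\mathbf 1^{\!\top}D_H(D_H^{-1}A_H)^k\mathbf 1$ in (1) is a nonconstant polynomial in $m_{uv}$ with nonnegative coefficients. Hence $m_{uv}$ is determined as well.

Finally, $\mathcal D(S,S')=0$ forces the laws of $(\xi_w)$ to agree, since each $\xi_w$ is an almost sure limit of functions of $G_T$. ∎

### A.3 Proof of Theorem 3.3

Fix a finite $k$ with $p_k>0$. Let $n\ge2$, and let $N$ be a multiple of $n$. Constants in this proof do not depend on $n$, $N$ or $T$.

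Let $S$ be a cycle on $U=\{1,\dots,2n\}$, with $2N+jN/n$ loops at vertex $j$. The degrees lie in $[4N,9N]$ and are spaced by $2N/n$. Thus $4nN\le t_0\le9nN$.

For a bijection $\sigma:\{1,\dots,n\}\to\{n+1,\dots,2n\}$, form $S_\sigma$ as follows. For each $i\le n$, replace $N$ loops at $i$ and $N$ loops at $\sigma(i)$ by $2N$ edges between these two vertices. This preserves all degrees.

*Labels can be recovered.* Put $Z_w(t)=\deg_t(w)/\kappa_t-\deg_S(w)$ for $w\in U$. Let $\vartheta$ be the first time at which some $|Z_w|$ reaches $N/n$. Lemma 1 and Doob's inequality give
$$
\mathbb EZ_w(t)^2\le CN,\qquad \mathbb P(\vartheta<\infty)\le Cn^3/N .
$$
For the vertices outside $U$, the expected sum of $(\deg_T/\kappa_T)^2$ is at most $C\sum_{s>t_0}(t_0/s)^{2\beta}\le Ct_0$. So, with probability $1-O(n^3/N)$, the $2n$ largest degrees of $G_T$ belong to the seed vertices in their original order. On that event, the statistic
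$$
Y:=\sum_{i\le n}Z_i(T)\,Z_{\sigma(i)}(T)
$$
can be computed from the unlabeled graph.

*Decomposition.* Stop all processes at $\vartheta$, so that $\deg_t(w)\le10N\kappa_t$ at every step considered. Let $w^*$ be the partner of $w$ under $\sigma$. Let $\Delta_w$ be the degree increment of $w$ in step $t$, and $\mu_w=\beta\deg_t(w)/t$ its conditional mean. The product rule gives
$$
Y=\sum_t\sum_{w\in U}Z_{w^*}(t)\,\frac{\Delta_w-\mu_w}{\kappa_{t+1}}
+\sum_t\sum_{i\le n}\frac{(\Delta_i-\mu_i)(\Delta_{\sigma(i)}-\mu_{\sigma(i)})}{\kappa_{t+1}^2}.
$$
The first sum is a martingale. Since $\sum_w\Delta_w\le2$, we have $(\sum_wZ_{w^*}\Delta_w)^2\le2\sum_wZ_{w^*}^2\Delta_w$. Its variance is therefore at most $CnN^2\sum_t(t\kappa_t)^{-1}\le CnN^2$.

In the second sum, the terms that contain a $\mu$ have total expected absolute value at most $CnN^2\sum_{t\ge t_0}t^{-2}\le CN$. What remains is
$$
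J_\sigma:=\sum_t\kappa_{t+1}^{-2}\,\mathbb 1\{\text{step $t$ joins some $i\le n$ to }\sigma(i)\}.
$$
Thus $\mathbb E|Y-J_\sigma|\le C\sqrt n\,N$ under either seed.

*Separation.* Under $S$, step $t$ starts in $U$ with probability $t_0\kappa_t/t$. Any given pair is matched by at most a fraction $1/n$ of the bijections. The average of $\mathbb E_SJ_\sigma$ over $\sigma$, with $T=\infty$, is hence at most $Ct_0/n\le CN$. Fix $\sigma$ with $\mathbb E_SJ_\sigma\le CN$, and set $S'=S_\sigma$.

Under $S'$, consider a step $t<\min(2t_0,\vartheta)$. Then $\kappa_t\le2$, and the degrees in $U$ are at most $20N$. A walk of length $k$ from $i\le n$ takes $k-1$ loops and then crosses to $\sigma(i)$ with probability at least $10^{-k}$. The step therefore joins a matched pair with conditional probability at least $\bar\alpha p_k10^{-k}/9$. It follows that $J_\sigma\ge cnN$ for all $T\ge2t_0$, with probability tending to one as $N\to\infty$.

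By Markov's inequality, the test that compares $Y$ with $cnN/2$ has total error at most $C/\sqrt n+o(1)$ as $N\to\infty$, uniformly in $T\ge2t_0$. Choose $n$ and then $N$ large. ∎

### A.4 Proof of Theorems 3.4 and 3.5

The next lemma shows that a multinomial vector absorbs a fixed shift. We write $(x)_j$ for the falling factorial.

**Lemma 4.** *Let $q$ be a positive probability vector, and let $m$ be a vector of nonnegative integers with sum $n$. Let $X\sim\mathrm{Multinomial}(N,q)$ and $Y\sim\mathrm{Multinomial}(N+n,q)$, where $N\ge1$. Then*
$$
\|\mathcal L(X+m)-\mathcal L(Y)\|_{\rm TV}^2\le e^{\chi/N}-1,\qquad \chi:=\sum_im_i^2/q_i .
$$

*Proof.* The density of $X+m$ with respect to $Y$ is
$$
\varrho(y)=\frac{1}{(N+n)_n}\prod_i(y_i)_{m_i}\,q_i^{-m_i}.
$$
Its second moment under $Y$ equals $\mathbb E\varrho(X+m)$. Expand each factor by Vandermonde's identity,
$$
(X_i+m_i)_{m_i}=\sum_{j}\binom{m_i}{j}(m_i)_j\,(X_i)_{m_i-j}.
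$$
We have $\mathbb E\prod_i(X_i)_{l_i}\le\prod_i(Nq_i)^{l_i}$, as well as $\binom{m_i}j(m_i)_j\le m_i^{2j}/j!$ and $(N+n)_n\ge N^n$. Hence the second moment is at most $\prod_i\sum_j\bigl(m_i^2/(Nq_i)\bigr)^j/j!=e^{\chi/N}$. The claim follows by Cauchy–Schwarz. ∎

*A coupling.* Let $p_\infty=1$, and let each vertex of $U$ have the same degree in $S$ and $S'$. The inserted edges then have the same law under both seeds. Fix $t_1\ge t_0$, and insert the same edges up to time $t_1$.

Call each choice of an existing endpoint a draw. A step is **double** if it has two draws and both fall in $U$. The **record** of a step states whether a vertex is added, which draws fall in $U$, and the outcomes of the draws outside $U$. The law of the records does not involve the individual degrees within $U$.

Given the records, the draws in $U$ follow a Pólya urn, with one exception: the second draw of a double step ignores the first. Removing this exception changes the law of that draw by at most $1/\mathrm{vol}_t(U)$. Step $t$ is double with probability at most $\mathrm{vol}_t(U)^2/t^2$. After time $t_1$, the process can therefore be coupled to an exact urn version, with failure probability at most
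$$
\sum_{t\ge t_1}\mathbb E\,\mathrm{vol}_t(U)/t^2\le C(t_0/t_1)^{1-\beta}.
$$

In the urn version, the draws in $U$ are conditionally i.i.d. from a vector $\pi\sim\mathrm{Dirichlet}\bigl((\deg_{t_1}w)_{w\in U}\bigr)$, independent of the later records. Condition on the edges inserted up to $t_1$, the records, $\pi$, and the draws of all steps that are not double. What remains is the vector $X$ of multiplicities inserted within $U$ after $t_1$. It is $\mathrm{Multinomial}(N,q)$, where $N$ is the number of double steps between $t_1$ and $T$, and
$$
q_{uv}=2\pi_u\pi_v\quad(u\ne v),\qquad q_{uu}=\pi_u^2 .
$$
The graph $G_T$ is a function of the conditioned variables and of $m(S)+X$, and the function is the same for both seeds. Let $\chi$ be the larger of the two values of $\sum m_{uv}^2/q_{uv}$ for $S$ and $S'$. Lemma 4 gives
$$
\mathcal D_T(S,S')\le C(t_0/t_1)^{1-\beta}+2\,\mathbb E\min\bigl\{1,(e^{\chi/N}-1)^{1/2}\bigr\},
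\tag{9}
$$
where $C$ does not depend on the seeds, and the minimum is 1 if $N=0$.

*Proof of Theorem 3.4.* Step $t$ is double with conditional probability $\bar\alpha\,\mathrm{vol}_t(U)^2/4t^2$. By Lemma 1, this is almost surely of order $t^{2\beta-2}$, which is not summable. Lévy's extension of the Borel–Cantelli lemma gives $N\to\infty$. Letting $T\to\infty$ and then $t_1\to\infty$ in (9) shows that $\mathcal D(S,S')=0$. After relabeling, this also proves sufficiency in part 2. Necessity in part 1 follows from (8).

For necessity in part 2, put $\Sigma_k(t)=\sum_w\deg_t(w)^k$. A vertex of degree $d$ gains a loop with probability $\bar\alpha d^2/4t^2$. Its expected contribution to $\Sigma_k(t+1)-\Sigma_k(t)$ is therefore
$$
\frac{\beta d}{t}\bigl((d+1)^k-d^k\bigr)+\frac{\bar\alpha d^2}{4t^2}\bigl((d+2)^k-2(d+1)^k+d^k\bigr),
$$
and the possible new vertex contributes $\alpha$. So $\mathbb E\Sigma_1,\dots,\mathbb E\Sigma_k$ satisfy a triangular recursion whose coefficients do not depend on the seed. Its $k$-th diagonal entry is $1+k\beta/t+O(t^{-2})$, and is at least 1.

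If the degree multisets differ, let $k$ be the smallest positive index for which $\Sigma_k(t_0)$ differs. Then $k\ge2$, and the two values of $\mathbb E\Sigma_k(T)$ differ by at least $cT^{k\beta}$. Since $k\beta>1$, Lemma 1 and Minkowski's inequality give
$$
\|\Sigma_k(T)\|_2\le C\sum_{s\le T}(T/s)^{k\beta}\le CT^{k\beta}.
$$
Now apply (2). ∎

*Proof of Theorem 3.5(1).* Here $t_0=n$. Take $t_1=n^{1+\gamma}$ with $\gamma>0$ small, so that the first term of (9) tends to zero.

By Lemma 1 and Doob's inequality, $\mathrm{vol}_t(U)\ge n\kappa_t$ for all $t$, with probability tending to one. Counting the double steps in $[T/2,T]$ and using $2\beta-1=\bar\alpha$ gives
$$
N\ge c\,n\,(T/n)^{\bar\alpha}\ge c\,n^{3+\varepsilon\bar\alpha}
$$
with probability tending to one.

The Dirichlet parameters sum to at most $2t_1$. The parameters of $u$ and $v$ are at least $m_{uv}$, and that of $u$ is at least $2m_{uu}$. The Dirichlet moment formula thus gives $\mathbb E(m_{uv}^2/q_{uv})^s\le C_s\,t_1^{2s}$ for $0<s<1$. Each seed has at most $n$ nonzero multiplicities, so $\mathbb E\chi^s\le C_s\,n\,t_1^{2s}$. Hence $\chi$ is of order at most $n^{1/s+2+2\gamma}$ in probability.

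For $s$ close to 1 and $\gamma$ small, $\chi/N\to0$ in probability. The claim follows from (9). ∎

*Proof of Theorem 3.5(2).* Write $d_u=\deg_t(u)$. For $u\ne v$, step $t$ joins $u$ and $v$ with probability $\bar\alpha d_ud_v/2t^2$. It multiplies the conditional mean of $d_ud_v$ by $1+2\beta/t+\bar\alpha/2t^2$. Define
$$
g_n=0,\qquad g_{t+1}\bigl(1+2\beta/t+\bar\alpha/2t^2\bigr)=g_t+\bar\alpha/2t^2 .
$$
Induction gives $0\le g_t\le1/t$, and $m_{uv}(G_t)-g_td_ud_v$ is a martingale. Put $z_{uv}=m_{uv}(S_n)-m_{uv}(S_n')$ and
$$
Y_t:=\sum_{u<v}z_{uv}\bigl(m_{uv}(G_t)-g_td_ud_v\bigr).
$$
The means of $Y_T$ under the two seeds differ by $\sum z_{uv}^2\ge cn$.

The $z_{uv}$ are bounded, and each vertex lies in a bounded number of pairs with $z_{uv}\ne0$. Since degrees are at most $2t$, the conditional variance of an increment of $Y$ is at most
$$
C\sum_{z_{uv}\ne0}\Bigl(\frac{d_ud_v}{t^2}+\frac{d_ud_v(d_u+d_v)}{t^3}\Bigr)\le C\sum_{z_{uv}\ne0}\frac{d_ud_v}{t^2}.
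$$
There are at most $2n$ such pairs, and $\mathbb Ed_ud_v\le C(t/n)^{2\beta}$ by Lemma 1. Therefore $\mathrm{Var}\,Y_T\le C(T/n)^{\bar\alpha}=o(n^2)$. Chebyshev's inequality completes the proof. ∎

### A.5 Proof of Theorem 3.6

In this section $\beta$ stands for $\beta_\delta\in(0,1)$, and $w_v=\deg(v)+\delta$. Let $B=(B_t)$ be the i.i.d. indicators of the steps that add a vertex. The total weight $W$ at each draw is a function of $B$, the same for both seeds, and it is at least $ct$ in step $t$.

Let $\Lambda_t$ be the sum of $1/W$ over all draws before time $t$. With $\bar B_t=\sum_{s<t}(B_s-\alpha)$, step $t$ contributes
$$
\frac{2-B_t}{(2+\alpha\delta)t}+O\Bigl(\frac{1+|\bar B_t|}{t^2}\Bigr).
$$
The martingale $\sum_t(B_t-\alpha)/t$ has a sub-Gaussian supremum, by the maximal Azuma inequality. The sum $\sum_t|\bar B_t|/t^2$ is also sub-Gaussian, because $\bar B_t$ has sub-Gaussian norm $O(\sqrt t)$. Hence
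$$
\Xi:=\sup_t|\Lambda_t-\beta\log t|\quad\text{has exponential moments of all orders.}
\tag{10}
$$

*The labeled distance for $\tau\le3$.* Define records and double steps as in A.4. The records have the same law under both seeds. The draws in $U$ now form an exact Pólya urn, independent of the records, whose limit $\pi$ has the Dirichlet law in the theorem. Since $\pi$ is an almost sure limit of functions of $G_T$, the distance between the two Dirichlet laws is a lower bound for $\mathcal D(S,S')$.

For the upper bound, couple the two vectors $\pi$ optimally, and use the same records. Where the vectors agree, the argument for (9) applies with $t_1=t_0$ and no coupling error. It therefore suffices to show that there are infinitely many double steps.

The total weight $w_U$ of $U$ tends to infinity, since $\sum1/W=\infty$. Once $w_U>1$, a direct computation shows that $(w_U-1)^{-1}\prod(1-1/W)^{-1}$ is a nonnegative martingale along the draws, given $B$. It is almost surely bounded. By (10), $w_U\ge c\,t^\beta$ for a random $c>0$.

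Step $t$ is thus double with conditional probability at least $c\,t^{2\beta-2}$. This is not summable for $\beta\ge1/2$, and the formula follows. After relabeling, it shows that $\mathcal D^\circ=0$ for equal degree multisets.

*Patterns.* Fix an integer $k_0>1/\beta$, so that $k_0\ge2$. A **pattern** $F$ is a multigraph with multiplicities $f_{ij}$, together with an integer $k_i\ge k_0$ at each vertex. Write $|k|=\sum_ik_i$, and let $w^{(k)}$ denote the rising factorial. Define
$$
X_F(G):=\sum_{\phi}\ \prod_{i\le j}\bigl(m_{\phi(i)\phi(j)}\bigr)_{f_{ij}}\ \prod_iw_{\phi(i)}^{(k_i)},
$$
where $\phi$ runs over injective maps into the vertices of $G$. This quantity does not depend on labels, and equals 1 for the empty pattern.

Fix $\phi$, and let $\Pi_k$ be the product of rising factorials. If a prime denotes the value after one draw, then
$$
\mathbb E\,\Pi_k'=(1+|k|/W)\,\Pi_k,\qquad
\mathbb E\bigl[\Pi_k'\,\mathbb 1\{\phi(i)\text{ is drawn}\}\bigr]=\Pi_{k+e_i}/W .
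$$
Also $(m+1)_f-(m)_f=f\,(m)_{f-1}$. It follows that $x_F(t):=\mathbb E[X_F(G_t)\mid B]$ satisfies
$$
x_F(t+1)=a_t\,x_F(t)+\sum_{F'}c_t(F,F')\,x_{F'}(t),
\qquad a_t:=\prod_{\text{draws in step }t}(1+|k|/W).
\tag{11}
$$
The coefficients are nonnegative and are the same for both seeds. The patterns $F'$ arise in three ways:

1. An edge $ij$ is deleted and $k$ is replaced by $k+e_i+e_j$. The coefficient is $O(t^{-2})$.
2. A vertex $i$ of degree one is deleted, and the exponent of its neighbor is raised by one. The coefficient is $O(t^{-1})$.
3. An isolated vertex $i$ is deleted. The coefficient is $O(1)$.

The first case accounts for an edge inserted between existing vertices, and the other two for maps $\phi$ that use a new vertex. Each $F'$ is again a pattern. It is smaller than $F$, where size is the number of vertices plus the number of edges.

In the three cases, $c_t(F,F')\,t^{\beta(|k'|-|k|)}$ is of order at most
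$$
t^{2\beta-2},\qquad t^{-1-\beta(k_i-1)},\qquad t^{-\beta k_i}.
$$
The last two are always summable, and the first is summable if $\beta<1/2$. Now assume that $\beta<1/2$, or that $F$ has no edges. Induction on the size of $F$, using (10) and (11), gives $x_F(t)\le Ce^{C\Xi}t^{\beta|k|}$.

To bound the second moment, group the pairs of maps in $X_F^2$ by their overlap. We have $w^{(k)}w^{(l)}\le w^{(k+l)}$, and $(m)_f(m)_g$ is a nonnegative combination of falling factorials of $m$. So $X_F^2$ is bounded by a finite combination of statistics $X_{F'}$ with $|k'|=2|k|$. These patterns have no edges if $F$ has none. Therefore
$$
\mathbb E\,X_F(G_T)^2\le CT^{2\beta|k|}.
\tag{12}
$$

*Separation.* In both remaining cases, some pattern takes different values on the two seeds:

- If $\tau>3$ and the seeds are not isomorphic, take $F=S$ with all exponents equal to $k_0$. Then $X_F(S)>0=X_F(S')$, because the seeds have equally many vertices and edges.
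- If $\tau\le3$ and the degree multisets differ, take a single vertex with a sufficiently large exponent. In this case, consider only patterns without edges.

Choose a smallest pattern $F$ with $X_F(S)\ne X_F(S')$. By (11), every smaller pattern has the same conditional expectation under both seeds at all times. Hence
$$
\mathbb E_SX_F(G_T)-\mathbb E_{S'}X_F(G_T)=\bigl(X_F(S)-X_F(S')\bigr)\,\mathbb E\prod_{t=t_0}^{T-1}a_t .
$$
By (10) and $\sum W^{-2}\le C$, the last expectation is at least $cT^{\beta|k|}$. Together with (12) and (2), this gives $\mathcal D^\circ(S,S')>0$. ∎

## References

[1] W. Aiello, F. Chung and L. Lu. Random evolution in massive graphs. In *Handbook of Massive Data Sets*, Kluwer, 2002.

[2] N. Berger, C. Borgs, J. T. Chayes and A. Saberi. Asymptotic behavior and distributional limits of preferential attachment graphs. *Ann. Probab.* 42, 2014.

[3] S. Bhamidi and A. Sakanaveeti. Subcritical percolation and network archaeology on random recursive tree substrate networks. arXiv:2607.21428, 2026.

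[4] B. Bloem-Reddy and P. Orbanz. Random walk models of network formation and sequential Monte Carlo methods for graphs. *J. R. Stat. Soc. Ser. B* 80, 2018. arXiv:1612.06404.

[5] S. Briend, F. Calvillo and G. Lugosi. Archaeology of random recursive dags and Cooper–Frieze random networks. *Combin. Probab. Comput.* 32, 2023.

[6] S. Bubeck, R. Eldan, E. Mossel and M. Z. Rácz. From trees to seeds: on the inference of the seed from large trees in the uniform attachment model. *Bernoulli* 23, 2017.

[7] S. Bubeck, E. Mossel and M. Z. Rácz. On the influence of the seed graph in the preferential attachment model. *IEEE Trans. Netw. Sci. Eng.* 2, 2015.

[8] C. Cooper and A. Frieze. A general model of web graphs. *Random Structures Algorithms* 22, 2003.

[9] N. Curien, T. Duquesne, I. Kortchemski and I. Manolescu. Scaling limits and influence of the seed graph in preferential attachment trees. *J. Éc. polytech. Math.* 2, 2015.

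[10] D. C. Marchand and I. Manolescu. Influence of the seed in affine preferential attachment trees. *Bernoulli* 26, 2020.

[11] T. F. Móri. The maximum degree of the Barabási–Albert random tree. *Combin. Probab. Comput.* 14, 2005.

[12] B. Pittel. On a random graph evolving by degrees. *Adv. Math.* 223, 2010.

[13] M. Z. Rácz and A. Sridhar. Correlated randomly growing graphs. *Ann. Appl. Probab.* 32, 2022.

[14] B. Ráth and L. Szakács. Multigraph limit of the dense configuration model and the preferential attachment graph. *Acta Math. Hungar.* 136, 2012.

[15] J.-G. Young, G. St-Onge, E. Laurence, C. Murphy, L. Hébert-Dufresne and P. Desrosiers. Phase transition in the recoverability of network history. *Phys. Rev. X* 9, 2019.
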